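# Streaming Federated Learning with Dependent Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for federated learning (FL) on Markovian data streams allow dependence over time, but they require independence across clients. Sensors that observe the same physical system violate this requirement. We ask whether it is enough for each stream to mix on its own. A variance calculation suggests that dependence can cost at most the linear speed-up. For smooth non-convex objectives, we show that it introduces a factor $\sqrt d$, where $d$ is the model dimension. With only two clients, each with mixing time $\tau$, every algorithm needs $\tilde\Omega(\tau\sqrt d/\epsilon^2)$ samples to find an $\epsilon$-stationary point, for $d$ from roughly $\epsilon^{-2}$ up to $\exp(c/\epsilon)$. Hence no dimension-free polynomial rate exists, even when both streams are i.i.d. Conversely, Minibatch SGD with a Gaussian perturbation at the server converges under every joint law of the streams. Its dependence on $d$ and $\tau$ is optimal up to logarithms, and it uses as many communication rounds as in the i.i.d. setting.

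## 1 Introduction

Networks of sensors and wearable devices collect data continuously and can store little of it. Streaming FL trains a shared model on such data as it arrives. Huynh, Egan, Neglia and Gorce [1] model each client's stream as a Markov chain. For smooth non-convex objectives, they bound the sample complexity of Minibatch SGD, Local SGD and Local SGD with momentum. The model dimension does not appear in their bounds.

Their analysis assumes that the streams of different clients are independent, and they note that this may fail for nearby regions. Pollution measured at one station, for instance, reaches another some hours later. Their own experiments have a similar feature: 120 clients receive 12-month windows from 36 months of records at 12 stations, so the windows necessarily overlap.

Dropping independence looks harmless. An average of $M$ gradient estimates, however correlated, has no more variance than the worst of them. One therefore expects to lose the factor $1/M$ and nothing else. But variance concerns a *fixed* model. If one client's past is informative about another client's future, then the shared model depends on samples that have not yet been used.

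This paper addresses the following question: *If every client's stream mixes quickly on its own, what does dependence between the clients cost?* Our contributions are as follows.

1. *A lower bound for all algorithms.* For two clients with jointly Gaussian data, the sample complexity grows as $\tau\sqrt d$ (Theorem 4.9). This holds even if the algorithm knows the losses, stores all raw data and has unlimited computation. The dependence in the hard instance cannot be detected from the data.
2. *An algorithm for arbitrary dependence.* Perturbed Minibatch SGD needs $O(\epsilon^{-2})$ rounds of $\tilde O(\tau\sqrt d/\epsilon^2)$ samples per client, with no bound on heterogeneity (Theorem 4.7). If each client depends on only a bounded number of others, the sample complexity is also proportional to $1/M$.
3. *The role of the perturbation.* Without it, Minibatch SGD can fail for every batch size when two clients read one i.i.d. stream with a delay (Proposition 4.5).

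## 2 Related Works

In the centralized setting, stochastic gradient methods with Markovian data have dimension-free guarantees in terms of the mixing time [2, 3]. These results cover dependent clients when the *joint* process is a rapidly mixing Markov chain. The mixing times of the individual streams give no control over that process.

In the federated setting, independence across clients is assumed in [1], in the work on federated stochastic approximation [4, 5, 6], and in the generalization analysis of [7]. A distributed training scheme for agents with correlated data is studied in [8]. We know of no earlier sample complexity bounds for streams whose joint law is unrestricted.

Our upper bound is closest to adaptive data analysis. For i.i.d. data, noise addition answers $q$ adaptive queries from about $\sqrt q$ samples [9], and mutual information controls the resulting bias [10, 11]. For correlated data, typical stability [12] and compression [13] need a sample size linear in $q$, which here means at least linear in $d$. Kontorovich, Sadigurschi and Stemmer [13] recover $\sqrt q$ up to an additive error given by a Gibbs-dependence coefficient. That coefficient can be close to one for delayed copies of a stream. Our Lemma C.1 obtains the square root with no additive error, for groups of independent samples that are coupled arbitrarily. Its proof combines the I-MMSE identity [14] with posterior resampling, as used in [15], and is in the spirit of Gaussian-width bounds on information [16]. We also use the blocking and colouring arguments of [17, 18].

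The standard lower bounds for non-convex stochastic optimization count oracle calls and are polynomial in $1/\epsilon$ [19]. Ours counts samples and has no oracle restriction. The construction borrows two ideas. The first is a valley whose surroundings slope back to its entrance, as in hardness results for local search [20, 21]. The second is an embedding by Fourier features [22] followed by a random projection [23].

## 3 Problem Setup

### 3.1 Streaming Federated Learning

We use the model of [1]. Client $m\in[M]$ has a loss $f_m:\mathbb R^d\times\Omega_m\to\mathbb R$ and a target distribution $\pi_m$ on a Polish space $\Omega_m$. The objective is
$$F(w)=\frac1M\sum_{m=1}^MF_m(w),\qquad F_m(w)=\mathbb E_{x\sim\pi_m}f_m(w;x).$$
In round $t=0,\dots,T-1$, client $m$ holds the next $K$ samples $x_t^{(m,0)},\dots,x_t^{(m,K-1)}$ of its stream. We write
$$\hat g_t(w)=\frac1{MK}\sum_{m,k}\nabla f_m\big(w;x_t^{(m,k)}\big).$$
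Minibatch SGD is the iteration $w_{t+1}=w_t-\gamma\hat g_t(w_t)$. Its output $\hat w_T$ is drawn uniformly from $w_0,\dots,w_{T-1}$. The goal is $\mathbb E\|\nabla F(\hat w_T)\|^2\le\epsilon^2$.

### 3.2 Dependent Markovian Data Streams

**Assumption 3.1.** Each stream, considered on its own, is a time-homogeneous Markov chain with kernel $P_m$, stationary distribution $\pi_m$ and arbitrary initial distribution. For an integer $\tau\ge1$, we have $\sup_x\|P_m^\tau(x,\cdot)-\pi_m\|_{\rm TV}\le1/4$ for all $m$.

Nothing is assumed about the joint law of the streams. Let $\chi$ be the least number of classes in a partition of the clients such that the streams within each class are mutually independent. Independent clients have $\chi=1$, and $\chi\le M$ always holds. If the streams have a dependency graph of maximum degree $D$, then $\chi\le D+1$.

## 4 Convergence Analysis

### 4.1 Assumptions

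A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 4.1.** $F$ is $L$-smooth and $F(w_0)-\inf F\le\Delta$.

**Assumption 4.2.** The noise $\xi_m(w;x)=\nabla f_m(w;x)-\nabla F_m(w)$ has mean zero under $\pi_m$, and $\|\xi_m(w;x)\|\le\sigma$ for all $m,w,x$.

**Assumption 4.3.** Every $f_m(\cdot\,;x)$ is $L$-smooth.

**Assumption 4.4.** For all $w$, $\frac1M\sum_m\|\nabla F_m(w)\|^2\le\sigma^2+\|\nabla F(w)\|^2$.

As in [1], we consider three nested classes. The class $\mathcal F_1$ is defined by Assumptions 3.1, 4.1 and 4.2. The class $\mathcal F_2$ adds Assumption 4.3, and $\mathcal F_3$ further adds Assumption 4.4. Our main upper bound holds on the largest class, and our lower bound holds on the smallest.

### 4.2 Minibatch SGD

For independent clients, the error of Minibatch SGD on $\mathcal F_1$ vanishes as $K$ and $T$ grow. A delay is enough to destroy this property.

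**Proposition 4.5.** *Fix $L,\sigma,K,T$ and $0<\gamma\le1/L$. There is an instance in $\mathcal F_1$ with $d=1$, $\Delta=\sigma^2/(50L)$ and two identical clients, one reading the other's i.i.d. stream with delay $K$, on which Minibatch SGD always satisfies*
$$|F'(w_t)|\ge\sigma/7\qquad\text{for }2\le t\le T.$$

Sample-wise smoothness restores convergence. The resulting bound is polynomial for convex losses and exponential otherwise.

**Proposition 4.6.** *On $\mathcal F_2$, Minibatch SGD with $\gamma=1/L$ satisfies*
$$\mathbb E\|\nabla F(\hat w_T)\|^2\le\frac{4L\Delta}T+\frac{16\,a_T^2\,\tau\sigma^2}K,$$
*where $a_T=2^T$. If every $f_m(\cdot\,;x)$ is convex, one may take $a_T=T$.*

Both propositions are proved in Appendix B.

### 4.3 Perturbed Minibatch SGD

Server noise limits what the model reveals about the data.

> **Algorithm 1 (Perturbed Minibatch SGD).** Each client discards its first $\ell$ samples. For $t=0,\dots,T-1$, the server collects $\hat g_t(w_t)$, draws an independent $G_t\sim\mathcal N(0,I_d)$, and sets
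> $$w_{t+1}=w_t-\gamma\big(\hat g_t(w_t)+\sqrt\nu\,G_t\big).$$
> The output $\hat w_T$ is drawn uniformly from $w_0,\dots,w_{T-1}$.

**Theorem 4.7.** *Let $\gamma\le1/L$, and set*
$$\ell=\tau\lceil\log_2(2M^2K^2T)\rceil,\qquad V=\frac{\chi\ell\sigma^2}{MK},\qquad\nu=\frac{3V}{\sqrt d}.$$
*On $\mathcal F_1$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat w_T)\|^2\le\frac{2\Delta}{\gamma T}+\frac{11\,\chi\,\ell\,\sigma^2\sqrt d}{MK}.$$

The proof is given in Appendix C. Any upper bound on $\chi$, such as $M$, may be used in its place. Taking $\gamma=1/L$ and making each term at most $\epsilon^2/2$ gives the complexity.

**Corollary 4.8.** *Algorithm 1 achieves $\mathbb E\|\nabla F(\hat w_T)\|^2\le\epsilon^2$ with*
$$K=\tilde O\Big(1+\frac{\chi\,\tau\sigma^2\sqrt d}{M\epsilon^2}\Big),\qquad T=\Big\lceil\frac{4L\Delta}{\epsilon^2}\Big\rceil.$$

### 4.4 A Lower Bound for All Algorithms

An *estimator* is any randomized measurable map from the first $N$ samples of all streams to a point $\hat w\in\mathbb R^d$. It may depend on the losses. Every federated algorithm that reads at most $N$ samples per client is an estimator.

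**Theorem 4.9.** *There are universal constants $c,C>0$ with the following property. Let $\rho=\min\{\sigma^2,L\Delta\}/\epsilon^2$, $\tau\ge1$ and $d\ge2$, and suppose that*
$$C\log^2d\le\rho\le\frac{c\,d}{\log d},\qquad N\le\frac{c\,\tau\rho\sqrt d}{\log^{5/2}d}.$$
*Then there are losses $f_1,f_2$ such that, for every estimator, some two-client instance in $\mathcal F_3$ with these losses satisfies*
$$\mathbb P\big(\|\nabla F(\hat w)\|>2\epsilon\big)\ge1/3.$$
*In particular, $\mathbb E\|\nabla F(\hat w)\|^2>\epsilon^2$. The streams are stationary. For $\tau=1$ they are jointly Gaussian, and each is i.i.d.*

The proof is given in Appendix D, and its idea is as follows. Client 1 observes noisy copies of a vector $\theta$. Client 2 observes noisy copies of $b\theta$, where $b=\pm1$. The sign $b$ is visible only in the cross-covariance of the two streams, so a very small correlation between their noises can imitate the opposite sign.

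Most of the work lies in building losses whose stationary points reveal $b$. A linear loss for client 2 would have gradient noise of order $\sqrt d$. We instead force every stationary point to contain a greatly magnified encoding of a vector aligned with $\theta$. As a function of that encoding, the loss of client 2 has a small gradient.

Choosing $d=\lfloor\exp\sqrt{\rho/C}\rfloor$ in Theorem 4.9, and using Proposition 4.6 for the upper bound, gives the following.

**Corollary 4.10.** *Fix $L,\Delta,\sigma$ and let $\epsilon\to0$. For two dependent clients in $\mathcal F_2$ or $\mathcal F_3$, the worst-case sample complexity over all dimensions lies between $\tau\exp(\Omega(1/\epsilon))$ and $\tau\exp(O(1/\epsilon^2))$.*

### 4.5 Discussion

**Impact of Dependence:** For two independent i.i.d. streams, $O(\epsilon^{-4})$ samples suffice in every dimension [1]. Corollary 4.10 shows that changing only the joint law makes the complexity exponential. In the hard instance with $\tau=1$, the correlation between any coordinate of one stream and any coordinate of the other is $\tilde O(d^{-1/2})$. After averaging over $\theta$, the observed data have exactly the same law as those of an instance with independent clients. No test on these data can therefore check the independence assumption.

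**Impact of Dimension and Mixing Time:** For two clients, Corollary 4.8 and Theorem 4.9 differ by a factor $\max\{\sigma^2,L\Delta\}/\epsilon^2$ and by logarithms. When $\sigma^2/\epsilon^2$ and $L\Delta/\epsilon^2$ are large constant multiples of $\log^2d$, the minimax sample complexity is thus $\tilde\Theta(\tau\sqrt d)$. In a bound that is polynomial in these two ratios, neither the exponent of $d$ nor that of $\tau$ can be lowered.

**Impact of Non-convexity:** For smooth convex sample losses, Proposition 4.6 gives a dimension-free polynomial rate under every joint law. The lower bound therefore needs both dependence and non-convexity.

**Impact of Number of Clients $M$:** The bound in Corollary 4.8 scales as $\chi/M$. Sensors that interact only with a bounded number of neighbours retain a linear speed-up in this bound.

## 5 Conclusion

Independence across clients is usually introduced to obtain a linear speed-up. Our results show that, for non-convex objectives, removing it also removes dimension-free polynomial rates. When only the individual streams are known to mix, a factor $\sqrt d$ is unavoidable. A Gaussian perturbation at the server attains this factor with no additional communication.

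## Appendix A Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. Derivatives are measured in operator norm. Auxiliary notation is local to each appendix. We use the following standard facts.

**(P1) Mixing.** Assumption 3.1 implies $\sup_x\|P_m^j(x,\cdot)-\pi_m\|_{\rm TV}\le2^{-\lfloor j/\tau\rfloor}$.

**(P2) Donsker–Varadhan.** If $\tilde A$ has the law of $A$ and is independent of $B$, then
$$\mathbb E\,\phi(A,B)\le I(A;B)+\mathbb E_B\log\mathbb E_{\tilde A}\,e^{\phi(\tilde A,B)}.$$

**(P3) I-MMSE [14].** Let $e$ be a bounded random vector, $G$ an independent standard Gaussian vector, and $U_a=\sqrt a\,e+G$. Then
$$I(e;U_{a_0})=\tfrac12\int_0^{a_0}\mathbb E\|e-\mathbb E[e\mid U_a]\|^2\,da.$$

**(P4) Vector Hoeffding inequality [24, Theorem 3.5].** A sum $R$ of $n$ independent centred vectors of norm at most $\sigma$ satisfies $\mathbb P(\|R\|\ge u)\le2e^{-u^2/(2n\sigma^2)}$. Integrating the tail gives $\mathbb E\exp(\|R\|^2/(4n\sigma^2))\le3$.

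**(P5) Random projections [25, Theorems 8.1.3 and 9.1.1].** Let $\mathcal T\ni0$ be a bounded subset of a Euclidean space, with covering numbers $\mathcal N(\mathcal T,\eta)$. If $\Gamma$ has $p$ rows and independent $\mathcal N(0,1/p)$ entries, then
$$\mathbb E\sup_{x\in\mathcal T}\big|\|\Gamma x\|-\|x\|\big|\le\frac C{\sqrt p}\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\eta)}\,d\eta.$$

## Appendix B Minibatch SGD

**Proof of Proposition 4.5.** By rescaling, take $L=\sigma=1$. Let $F(w)=w^2/2$ and $w_0=-1/5$. The samples are uniform on $[Q]$, where $Q=100KT$. Choose $a_1,\dots,a_Q\in[0,1/100]$ such that $1,a_1,\dots,a_Q$ are linearly independent over the countable field $\mathbb Q(\gamma)$, and let $\bar a$ be their mean.

Consider the numbers
$$w=c_0-\sum_{x\in[Q]}c_x(a_x-\bar a)$$
with coefficients in $\mathbb Q(\gamma)$, where $c_1,\dots,c_Q$ are non-negative and at most $2KT$ of them are non-zero. By linear independence, $w$ determines $c_1,\dots,c_Q$ up to a common additive constant. Their minimum is zero, so $w$ determines the set $A(w)=\{x:c_x>0\}$. Define
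$$\xi(w;x)=a_x-\bar a+\tfrac12\big(\mathbf 1\{x\in A(w)\}-|A(w)|/Q\big).$$
This has mean zero in $x$ and absolute value at most $1$.

Run $w_{t+1}=(1-\gamma)w_t-\gamma e_t$, where $e_t$ averages $\xi(w_t;\cdot)$ over the $2K$ samples of round $t$. By induction, $w_0,\dots,w_T$ have the above form, and $A(w_{t+1})$ contains every sample of round $t$. Only finitely many points can be reached. Keep $\xi(\cdot\,;x)$ at these points, interpolate linearly between them, and extend by constants. The mean and the bound are preserved, so $f(w;x)=w^2/2+\int_0^w\xi(u;x)\,du$ defines an instance in $\mathcal F_1$.

For $t\ge1$, client 2 holds the samples that client 1 held in round $t-1$. Hence $e_t\ge\frac14-\frac2{100}>\frac15$, and
$$w_{t+1}+\tfrac15\le(1-\gamma)\big(w_t+\tfrac15\big).$$
Since $e_0\ge-1/100$, we have $w_1+1/5\le0.21\gamma$. For $t\ge2$ it follows that $w_t\le-1/5+0.21\gamma(1-\gamma)<-1/7$. ∎

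**Proof of Proposition 4.6.** Let $\bar w_t$ be the deterministic iterates of gradient descent on $F$ from $w_0$ with step $1/L$. They satisfy $\sum_{t<T}\|\nabla F(\bar w_t)\|^2\le2L\Delta$. Put $\bar e_t=\hat g_t(\bar w_t)-\nabla F(\bar w_t)$.

By (P1), the noise vectors at $\bar w_t$ of two samples of one client that are $j$ steps apart have expected inner product at most $2\sigma^22^{-\lfloor j/\tau\rfloor}$. Summing over pairs, and applying Jensen's inequality over the clients, gives $\mathbb E\|\bar e_t\|^2\le8\tau\sigma^2/K$.

The map $w\mapsto w-\hat g_t(w)/L$ is $2$-Lipschitz, so
$$\|w_{t+1}-\bar w_{t+1}\|\le2\|w_t-\bar w_t\|+\|\bar e_t\|/L.$$
For convex losses the map is $1$-Lipschitz, and the factor $2$ becomes $1$. Minkowski's inequality gives $L^2\,\mathbb E\|w_t-\bar w_t\|^2\le8a_T^2\tau\sigma^2/K$. The claim follows from $\|\nabla F(w_t)\|^2\le2\|\nabla F(\bar w_t)\|^2+2L^2\|w_t-\bar w_t\|^2$. ∎

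## Appendix C Perturbed Minibatch SGD

The difficulty is a feedback loop. Information about the data biases the gradients, and biased gradients reveal more information. The next lemma shows that the information revealed is at most a multiple of its own square root.

**Lemma C.1.** *Let $S=(S_i)$ be a family of random variables, partitioned into $T$ rounds of size $n$ and also into $Q$ groups. Suppose that the variables within each group are mutually independent. Let $\|\xi_i(w;\cdot)\|\le\sigma$ and $\mathbb E\,\xi_i(w;S_i)=0$ for each fixed $w$. Define*
$$e_t=\frac1n\sum_{i\text{ in round }t}\xi_i(w_t;S_i),\qquad Y_t=e_t+\sqrt\nu\,G_t,$$
*where $w_t$ is a function of $Y_{<t}$, and the $G_t$ are standard Gaussian vectors, independent of each other and of $S$. Then, with $V=Q\sigma^2/n$,*
$$I(S;Y)\le\frac{2TV}\nu,\qquad\frac1T\sum_t\mathbb E\|e_t\|^2\le\frac{8V^2}\nu+4V\log3.$$

*Proof.* Let $S_{t,j}$ consist of the $n_{t,j}$ variables in round $t$ and group $j$. Empty cells are omitted from all sums. Write $I=I(S;Y)$ and $I_{t,j}=I(S_{t,j};Y)$. For fixed $j$ the blocks $S_{t,j}$ are independent, so $\sum_tI_{t,j}\le I$. Thus
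$$\sum_{t,j}I_{t,j}\le QI.\tag{1}$$

Fix $t$ and $0<a\le1/\nu$. Let $U=\sqrt a\,e_t+G$ with a fresh standard Gaussian vector $G$. Set $\bar e=\mathbb E[e_t\mid Y_{<t},U]$ and $m_t(a)=\mathbb E\|e_t-\bar e\|^2\le\sigma^2$. The chain rule and (P3), applied conditionally on $Y_{<t}$, give
$$I=\sum_tI(e_t;Y_t\mid Y_{<t})=\frac12\sum_t\int_0^{1/\nu}m_t(a)\,da<\infty.\tag{2}$$

Draw $S'$ from the conditional law of $S$ given $(Y_{<t},U)$, conditionally independently of $(S,G)$. Let $R'_{t,j}$ be the sum of $\xi_i(w_t;S'_i)$ over round $t$ and group $j$. Then
$$\frac1n\sum_j\mathbb E\langle R'_{t,j},G\rangle=\mathbb E\langle\bar e,U-\sqrt a\,e_t\rangle=\sqrt a\,\big(\mathbb E\|e_t\|^2-\mathbb E\|\bar e\|^2\big)=\sqrt a\,m_t(a).\tag{3}$$

Jointly with $(S,Y_{<t})$, the vector $U$ has the law of $\sqrt a\,Y_t$ plus independent Gaussian noise of variance $1-a\nu$. By data processing,
$$I(S'_{t,j};Y_{<t},G)\le I(S'_{t,j};Y_{<t},U)=I(S_{t,j};Y_{<t},U)\le I_{t,j}.$$

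Apply (P2) with $A=S'_{t,j}$, $B=(Y_{<t},G)$ and $\phi=\lambda\langle R'_{t,j},G\rangle$, where $\lambda>0$. The law of $A$ is a product, so the logarithmic term splits into $n_{t,j}$ terms. Since $G$ is independent of $Y_{<t}$, Jensen's inequality bounds each of them by
$$\mathbb E_{Y_{<t}}\log\mathbb E_{\tilde S_i,G}\,e^{\lambda\langle\xi_i(w_t;\tilde S_i),G\rangle}\le\lambda^2\sigma^2/2.$$
Optimizing over $\lambda$ gives $\mathbb E\langle R'_{t,j},G\rangle\le\sigma\sqrt{2n_{t,j}I_{t,j}}$. Insert this into (3) and then (2). By Cauchy–Schwarz and (1),
$$I\le\frac\sigma{n\sqrt\nu}\sum_{t,j}\sqrt{2n_{t,j}I_{t,j}}\le\frac\sigma{n\sqrt\nu}\sqrt{2nTQI}=\sqrt{\frac{2TVI}\nu}.$$
This proves the first claim.

Let $R_{t,j}$ be the same sum formed with $S$ in place of $S'$. By (P2) with $B=w_t$, and by (P4),
$$\mathbb E\|R_{t,j}\|^2\le4n_{t,j}\sigma^2(I_{t,j}+\log3).$$
Cauchy–Schwarz gives $\|e_t\|^2\le n^{-1}\sum_j\|R_{t,j}\|^2/n_{t,j}$. Using (1) again, $T^{-1}\sum_t\mathbb E\|e_t\|^2\le4V(I/T+\log3)$, which proves the second claim. ∎

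**Proof of Theorem 4.7.** Let $e_t=\hat g_t(w_t)-\nabla F(w_t)$ and $Y_t=e_t+\sqrt\nu\,G_t$. Then $w_{t+1}=w_t-\gamma(\nabla F(w_t)+Y_t)$, so $w_t$ is a function of $Y_{<t}$. Smoothness and $\gamma\le1/L$ give
$$F(w_{t+1})\le F(w_t)-\tfrac\gamma2\|\nabla F(w_t)\|^2+\tfrac\gamma2\|Y_t\|^2.$$
Hence
$$\mathbb E\|\nabla F(\hat w_T)\|^2\le\frac{2\Delta}{\gamma T}+d\nu+\frac1T\sum_t\mathbb E\|e_t\|^2.\tag{4}$$

Group the $MKT$ retained samples by the class of their client and by their time index modulo $\ell$. There are at most $\chi\ell$ groups. Within a group, different clients are independent, each client's samples are $\ell$ steps apart, and the first of them comes after at least $\ell$ steps. By (P1), the law of a group of size $s$ is within total variation $s\,2^{-\ell/\tau}$ of the product of the corresponding $\pi_m$.

For each group, use a maximal coupling to draw a surrogate group with exactly this product law. The surrogate data differ from the real data with probability at most $MKT\,2^{-\ell/\tau}\le1/(2MK)$. Run the algorithm on both data sets with the same $G_t$. Lemma C.1 applies to the surrogate run with $n=MK$ and $Q=\chi\ell$. Since $\|e_t\|\le\sigma$, the real run satisfies
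$$\frac1T\sum_t\mathbb E\|e_t\|^2\le\frac{8V^2}\nu+4V\log3+\frac V2.$$
With $\nu=3V/\sqrt d$, the last two terms of (4) sum to at most $(3+\frac83)V\sqrt d+5V\le11V\sqrt d$. ∎

## Appendix D The Lower Bound

Fix a $C^\infty$ function $h$ with $h=1$ on $(-\infty,\frac12]$, $h'<0$ on $(\frac12,1)$ and $h=0$ on $[1,\infty)$. We will choose three universal constants in this order: $r$ small, $A$ large and $C_0$ large.

Let $k$ be a sufficiently large integer, let $\Lambda=\log_2k$, and let $\kappa$ satisfy
$$32\le\kappa\le\frac{\sqrt k}{32C_0\Lambda}.\tag{5}$$
Choose the integer $n$ such that
$$\omega:=2^{-n}\sqrt k\in[C_0\kappa\Lambda,\,2C_0\kappa\Lambda).$$
Then $4\le n\le\Lambda$.

### D.1 A Magnifying Encoding

**Lemma D.1.** *For $R\ge2$ there is a $C^\infty$ map $\varphi:\mathbb R^k\to\mathbb R^p$, with $p\le Ck\log R$, such that for $\|u\|,\|u'\|\le R$,*
$$\|D^i\varphi(u)\|\le C\quad(0\le i\le3),\qquad\|\varphi(u)-\varphi(u')\|\ge c\min\{\|u-u'\|,1\}.$$

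*Proof.* Let $\psi(u)$ be the function $a\mapsto e^{\mathrm i\langle a,u\rangle}$ in $L^2(\mathcal N(0,I_k))$, regarded as a real Hilbert space. Then
$$\|\psi(u)-\psi(u')\|^2=2-2e^{-\|u-u'\|^2/2},\qquad\|D\psi(u)v\|=\|v\|.$$
Hölder's inequality gives $\|D^i\psi\|\le C$ for $i\le4$.

Let $\mathcal T$ consist of all $\psi(u)-\psi(u')$ and all $D^i\psi(u)[v_1,\dots,v_i]$, where $0\le i\le3$, $\|u\|,\|u'\|\le R$ and the $v_j$ are unit vectors. This set is compact and has radius at most $C$. Its parametrizations are $C$-Lipschitz, so $\mathcal N(\mathcal T,\eta)\le(CR/\eta)^{4k}$ for $\eta\le1$.

Fix $\eta\le1/4$. Take a finite-rank orthogonal projection that moves each point of $\mathcal T$ by at most $\eta$, and apply (P5) to the image. This yields a bounded linear map $\Gamma$ into $\mathbb R^p$, with $p\le C\eta^{-2}k\log R$, that changes norms on $\mathcal T$ by at most $2\eta$.

Put $\varphi=\Gamma\psi$. The derivative bounds hold with constants independent of $\eta$, and $\|D\varphi(u)v\|\ge\|v\|/2$. By Taylor's theorem, $\|\varphi(u)-\varphi(u')\|\ge\|u-u'\|/4$ whenever $\|u-u'\|\le r_0$, for a universal $r_0$. At larger distances, $\|\psi(u)-\psi(u')\|$ exceeds a universal constant $c_1$. Taking $\eta=\min\{1,c_1\}/4$ completes the proof. ∎

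Take $R=15\cdot2^{n+2}$ and let $\mathbb B=\{u\in\mathbb R^k:\|u\|\le15\}$. With $j$ ranging over $4,\dots,n+2$, define
$$\Phi_s(u)=\Big(u,\ \sum_{j\text{ even}}h\big((s-j)^2\big)\varphi(2^ju),\ \sum_{j\text{ odd}}h\big((s-j)^2\big)\varphi(2^ju)\Big)\in\mathbb R^{k+2p}.$$
Each sum has at most one non-zero term. For $s\le3$ we have $\Phi_s(u)=(u,0,0)$. For $3.5\le s\le n+2$, some $j$ with $|s-j|\le1/2$ has weight one. Consequently, for $0<s<n+2$ and $u,u'\in\mathbb B$,
$$\|\partial_s^{\,l}D_u^i\Phi_s(u)\|\le C2^{is}\quad(i+l\le3),\qquad\|\Phi_s(u)-\Phi_s(u')\|\ge c\min\{2^s\|u-u'\|,1\}.\tag{6}$$

Write $y=(y_0,y_1,y_2)\in\mathbb R^k\times\mathbb R^p\times\mathbb R^p$. Define the distance to the encoded ball, and an open tube around it, by
$$\delta(y,s)=\min_{u\in\mathbb B}\|y-\Phi_s(u)\|,\qquad\mathcal U=\{(y,s):0<s<n+2,\ \|y_0\|<14,\ \delta<2r\}.$$

**Lemma D.2.** *If $r\le1/4$ is small enough, then on $\mathcal U$ the minimizer $\hat u(y,s)$ is unique and smooth, and the following hold.*

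*(a) The first and second derivatives of $\hat u$ in $(y,s)$ have norm at most $C2^{-s}$.*

*(b) The first and second derivatives of $\delta^2$ are bounded by $C$. Moreover, $\|\nabla_y\delta^2\|=2\delta$.*

*(c) For $v\in\mathbb R^k$, the vector $(D_y\hat u)^\top v$ is orthogonal to $\nabla_y\delta^2$ and has norm at least $c2^{-s}\|v\|$.*

*Proof.* A minimizer satisfies $\|u-y_0\|\le\delta<1$, so it lies in the interior of $\mathbb B$. By (6), two minimizers are within distance $Cr2^{-s}$ of each other, and $\|y-\Phi_s\|\le Cr$ on the segment between them.

Let $J=D_u\Phi_s$. By (6), $\|Jv\|\ge c2^s\|v\|$. On the segment, the Hessian of $\frac12\|y-\Phi_s(u)\|^2$ therefore satisfies
$$\mathsf H=J^\top J-\langle y-\Phi_s,D_u^2\Phi_s\rangle\succeq4^s(c^2-Cr)I.$$
For small $r$ this is at least $c4^sI$. The minimizer is thus unique, and by compactness it is continuous. The implicit function theorem, applied to $J^\top(y-\Phi_s(\hat u))=0$, shows that it is smooth.

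To prove (a) at a point with $s=s_0$, substitute $u=2^{-s_0}\tilde u$. At this point, all derivatives of $\Phi$ in $(\tilde u,s)$ of order at most three are bounded by $C$, and so is the inverse Hessian. Differentiating the first-order condition twice bounds the first two derivatives of the minimizer $\tilde u$ by $C$.

Part (b) follows from (a), (6) and the identities
$$\nabla_y\delta^2=2(y-\Phi_s(\hat u)),\qquad\partial_s\delta^2=-2\langle y-\Phi_s(\hat u),(\partial_s\Phi_s)(\hat u)\rangle.$$
Part (c) follows from $(D_y\hat u)^\top=J\mathsf H^{-1}$, the first-order condition, and $\|\mathsf H\|\le C4^s$. ∎

### D.2 A Landscape That Forces the Encoding

For $x\in\mathbb R^k$ and $0<s<n+2$, set
$$\Xi=h\Big(\frac{\|y_0\|^2}{169}\Big)h\Big(\frac{\delta^2}{r^2}\Big),\qquad q_x=2^s\big(\|\hat u\|^2-2\langle\hat u,x\rangle+3\big),\qquad H_x=\Xi\,h(q_x).$$
Products containing $\Xi$ are defined to be zero outside $\mathcal U$. In the losses below they are multiplied by functions of $s$ with compact support in $(0,n+2)$, so the resulting functions are smooth everywhere. Define
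$$B(s)=A\sqrt{1+(s-2)^2},\qquad W(s)=2As\,(1-h(s))\,h(s-n),$$
$$\mathcal L_x(y,s)=B(s)+\tfrac12\|y\|^2-\langle x,y_0\rangle-W(s)H_x(y,s).$$
Where $H_x=1$, this function slopes down towards the finest scale. Where $H_x=0$, it slopes back towards $s=2$.

**Lemma D.3.** *Let $A$ be large enough and let $2\le\|\theta\|\le4$. If $\|\nabla\mathcal L_\theta(y,s)\|\le r/2$, then*
$$n<s<n+1,\qquad\Xi\ge\tfrac14,\qquad\|\hat u\|\le8,\qquad\langle\hat u,\theta\rangle\ge1.$$

*Proof.* Write $H=H_\theta$, $q=q_\theta$ and $\tilde\theta=(\theta,0,0)$. We have
$$\nabla_y\mathcal L_\theta=y-\tilde\theta-W\nabla_yH,\qquad\partial_s\mathcal L_\theta=B'-W'H-W\partial_sH.\tag{7}$$

On $\mathcal U$, the inequality $q\le1$ implies $\|\hat u\|^2+2\le2\langle\hat u,\theta\rangle$. This gives $\langle\hat u,\theta\rangle\ge1$, $\|\hat u\|\le8$ and $\|y_0\|<9$. It therefore suffices to prove that $n<s<n+1$ and $H\ge1/4$. It also follows that $H=h(\delta^2/r^2)\,h(q)$ on $\mathcal U$.

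*Two gradient estimates.* Note that $q=2^s(\|\hat u-\theta\|^2+3-\|\theta\|^2)$. If $q\in[\frac12,1]$, then $1\le\|\hat u-\theta\|\le4$, and Lemma D.2 gives $\|\nabla_yq\|\ge c$ and $|\partial_sq|\le C$. The same two bounds hold for $\delta^2/r^2$ when it lies in $[\frac12,1]$. The $y$-gradients of these two functions are orthogonal. Hence, on $\mathcal U$,
$$|\partial_sH|\le C\|\nabla_yH\|,\qquad\text{and}\qquad\|\nabla_yH\|\ge c\ \text{ whenever }\tfrac14\le H\le\tfrac34.\tag{8}$$
For the second bound, both factors of $H$ are at least $1/4$ and one is at most $\sqrt3/2$, so $|h'|\ge c$ at the argument of that factor. The constants in (8) do not depend on $A$.

*The case $s\le3$ is impossible.* If $s\le1/2$, then $\partial_s\mathcal L_\theta=B'\le-A/\sqrt2$. If $1/2<s\le3$, then for every $y$,
$$H=h\Big(\frac{\|y_1\|^2+\|y_2\|^2}{r^2}\Big)\,h\Big(2^s\big(\|y_0-\theta\|^2+3-\|\theta\|^2\big)\Big).$$
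This is non-increasing along rays from $\tilde\theta$, so (7) gives $\|y-\tilde\theta\|\le\|\nabla_y\mathcal L_\theta\|\le r/2$. Then $\delta^2/r^2\le1/4$ and $q<0$, so $H=1$ near $(y,s)$ and $\partial_s\mathcal L_\theta=B'-W'$. For $s\le1$ this is at most $-A/\sqrt2$, because $W'\ge0$. For $1\le s\le3$ it is at most $-A$, because $W'=2A$. Each case contradicts the hypothesis.

*The case $s>3$.* Here $A/\sqrt2\le B'\le A$. If $s\ge n+1$ or $(y,s)\notin\mathcal U$, then $\partial_s\mathcal L_\theta=B'$, which is impossible. So $s<n+1$ and $(y,s)\in\mathcal U$, where $\|y-\tilde\theta\|\le C$. Now (7) and (8) give
$$W\|\nabla_yH\|\le C,\qquad|B'-W'H|\le C,$$
with $C$ independent of $A$. For large $A$, we obtain $A/2\le W'H\le3A/2$. Since $W'\le2A$, it follows that $H\ge1/4$.

Finally, suppose that $s\le n$. Then $W'=2A$, so $H\le3/4$. Also $W\ge6A$, so (8) gives $W\|\nabla_yH\|\ge6cA$. This contradicts the bound above when $A$ is large. Hence $s>n$. ∎

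### D.3 The Client Losses

The model is $w=(y,s,z)\in\mathbb R^{k+2p+2}$, and $w_0=0$. Let $\tilde\Xi=\Xi\cdot h\big((s-n-\frac12)^2\big)$, which equals $\Xi$ for $n\le s\le n+1$. Define
$$\Psi_0(w)=B(s)+\tfrac12\|y\|^2+\tfrac\omega2z^2,$$
$$\Psi_1(w;x)=-\langle x,y_0\rangle-W(s)H_x(y,s),\qquad\Psi_2(w;v)=\frac{\tanh(\omega z)}\omega\;\tilde\Xi\;\kappa\sin\frac{\langle v,\hat u\rangle}\kappa.$$
The two losses are
$$f_1(w;x)=\Psi_0+2\Psi_1\mathbf 1\{\|x\|\le3\kappa\},\qquad f_2(w;v)=\Psi_0+2\Psi_2\mathbf 1\{\|v\|\le3\kappa\sqrt k\}.$$
The unknown parameters $\theta\in\mathbb R^k$ and $b\in\{-1,1\}$ enter only through the target distributions
$$\pi_1=\mathcal N\big(\theta,\kappa^2I_k/k\big),\qquad\pi_2=\mathcal N\big(b\theta,\kappa^2I_k\big).$$
In this subsection we assume $2\le\|\theta\|\le4$. Let $F^\circ=\Psi_0+\mathbb E\Psi_1+\mathbb E\Psi_2$ be the objective with the indicators removed.

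**Lemma D.4.** *Assumptions 4.1–4.4 hold with $L_0=C\kappa^2\Lambda$, $\sigma_0=C\kappa\Lambda$ and $\Delta_0=C\Lambda$. Moreover, $\|\nabla F-\nabla F^\circ\|\le C\sqrt k\,e^{-k/4}$ everywhere.*

*Proof.* By Lemma D.2(a), on $\mathcal U$,
$$\|\nabla q_x\|+\|\nabla^2q_x\|\le C(1+|q_x|+\|x\|).\tag{9}$$
The functions $h'(q_x)$ and $h''(q_x)$ vanish unless $|q_x|\le1$. The function $W\Xi$ and its first two derivatives are bounded by $C\Lambda$. Therefore
$$\|\nabla\Psi_1\|\le C\Lambda(1+\|x\|),\qquad\|\nabla^2\Psi_1\|\le C\Lambda(1+\|x\|)^2.$$

Put $\alpha=\|v\|/(\kappa\sqrt k)$. On the support of $\tilde\Xi$, the first two derivatives of $\langle v,\hat u\rangle/\kappa$ are bounded by $C\alpha\sqrt k\,2^{-n}=C\alpha\omega$. This is the step that uses the magnification. The function $\tanh(\omega z)/\omega$ and its first two derivatives are bounded by $1/\omega$, $1$ and $\omega$. Therefore
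$$\|\nabla\Psi_2\|\le C\kappa(1+\alpha),\qquad\|\nabla^2\Psi_2\|\le C\kappa\omega(1+\alpha)^2.$$

Also $\|\nabla^2\Psi_0\|\le C\omega$. It follows that every sample loss is $L_0$-smooth and that $\|\nabla f_m-\nabla\Psi_0\|\le\sigma_0/2$. The latter gives Assumption 4.2. It also gives $\|\nabla F_1-\nabla F_2\|\le\sigma_0$, and hence Assumption 4.4.

Either indicator vanishes only if a standard Gaussian vector in $\mathbb R^k$ has norm above $2\sqrt k$. This has probability at most $e^{-k/2}$. By Cauchy–Schwarz and (5),
$$\|\nabla F-\nabla F^\circ\|\le C\kappa\Lambda e^{-k/4}\le C\sqrt k\,e^{-k/4}.$$
In the same way, $\|\mathbb E[x\mathbf 1\{\|x\|\le3\kappa\}]\|\le5$ for large $k$. Thus $F\ge\frac12\|y\|^2-5\|y\|-C\Lambda\ge-C\Lambda$, while $F(0)=B(0)\le C$. ∎

**Lemma D.5.** *There is a universal $\epsilon_0>0$ such that, for $C_0$ and $k$ large enough, $\|\nabla F(w)\|\le\epsilon_0$ implies $bz<0$.*

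*Proof.* We first compare client 1 with the noiseless landscape. Write $x=\theta+\kappa g/\sqrt k$ with $g$ standard Gaussian. Then
$$q_x=q_\theta+\zeta,\qquad\zeta=-2^{s+1}\kappa\langle g,\hat u\rangle/\sqrt k.$$
Fix a point of $\mathcal U$, and let $\partial$ be the derivative along a fixed unit direction. Both $\zeta$ and $\partial\zeta$ are centred Gaussian variables with standard deviation at most $C\kappa/\omega\le1$. We have $|h(q_x)-h(q_\theta)|\le C|\zeta|$ and
$$\partial\big[h(q_x)-h(q_\theta)\big]=h'(q_x)\,\partial\zeta+\big(h'(q_x)-h'(q_\theta)\big)\,\partial q_\theta.$$
The last term vanishes unless $|q_\theta|\le1+|\zeta|$. By (9), its absolute value is then at most $C|\zeta|(1+|\zeta|)$. Taking expectations, and then the supremum over directions, gives
$$\|\nabla\mathbb E\Psi_1(w;x)-\nabla\Psi_1(w;\theta)\|\le C\Lambda\kappa/\omega\le C/C_0,$$
where $C$ does not depend on $C_0$.

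For client 2, the Gaussian characteristic function gives
$$\mathbb E\Psi_2=\frac{\tanh(\omega z)}\omega\,\tilde\Xi\,m(\hat u),\qquad m(u)=b\kappa\sin\Big(\frac{\langle\theta,u\rangle}\kappa\Big)e^{-\|u\|^2/2}.$$
On $\mathbb B$, both $m$ and $\nabla m$ are bounded by $C$. So the $(y,s)$-gradient of $\mathbb E\Psi_2$ has norm at most $C/\omega$. Together with Lemma D.4, this yields $\|\nabla_{y,s}F-\nabla\mathcal L_\theta\|\le r/4$ for large $C_0$ and $k$.

Set $c_2=e^{-32}/8$ and $\epsilon_0=\min\{r,c_2\}/4$, and suppose that $\|\nabla F(w)\|\le\epsilon_0$. Lemma D.3 gives $\tilde\Xi\ge1/4$, $\|\hat u\|\le8$ and $1\le\langle\theta,\hat u\rangle\le32\le\kappa$. Since $\sin t\ge t/2$ on $[0,1]$, we obtain $b\,\tilde\Xi\,m(\hat u)\ge c_2$. If $bz\ge0$, then
$$b\,\partial_zF^\circ\ge|\omega z|+c_2\big(1-\tanh^2(\omega z)\big)\ge c_2.$$
For large $k$, Lemma D.4 then gives $|\partial_zF|>\epsilon_0$, a contradiction. ∎

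### D.4 Proof of Theorem 4.9

*The coupling.* Draw $\theta\sim\mathcal N(0,9I_k/k)$ and an independent uniform sign $b$. Set
$$N_0=\Big\lfloor\frac{\kappa^2\sqrt k}{36}\Big\rfloor,\qquad\mu_{+1}=0,\qquad\mu_{-1}=\frac{18}{\kappa^2\sqrt k}.$$
Given $b$, let $(g_i)_{i\ge0}$ and $(g_i')_{i\ge0}$ be jointly Gaussian and independent of $\theta$. Each sequence is i.i.d. $\mathcal N(0,I_k)$, and
$$\operatorname{Cov}(g_i,g_j')=\mu_b\,\mathbf 1\{|i-j|<N_0\}\,I_k.$$
Such a process exists because $(2N_0-1)\mu_b\le1$, so every finite covariance matrix is diagonally dominant. Put
$$x_i=\theta+\kappa g_i/\sqrt k,\qquad v_i=b\theta+\kappa g_i'.$$
Given $(\theta,b)$, these sequences are i.i.d. with laws $\pi_1$ and $\pi_2$. When $b=1$ they are also independent of each other.

Given $b$ alone, $(x_i,v_i)_{i<N_0}$ is a centred Gaussian vector. The covariances within each sequence do not involve $b$. For $i,j<N_0$ and either sign,
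$$\operatorname{Cov}(x_i,v_j)=\Big(\frac{9b}k+\frac{\kappa^2\mu_b}{\sqrt k}\Big)I_k=\frac9kI_k.$$
Hence $(x_i,v_i)_{i<N_0}$ is independent of $b$.

*The streams.* Let $\iota(0)=0$, and let $\iota$ have i.i.d. Bernoulli increments of mean $\lambda=\min\{1,2/\tau\}$, independent of everything else. At time $t$, client 1 observes $x_{\iota(t)}$ and client 2 observes $v_{\iota(t)}$. Given $(\theta,b)$, each stream is a stationary Markov chain that is redrawn from $\pi_m$ with probability $\lambda$ and otherwise stays in place. Since $(1-\lambda)^\tau\le e^{-2}<1/4$, Assumption 3.1 holds.

Suppose that $N\le\tau N_0/24$. Markov's inequality gives $\mathbb P(\iota(N-1)\ge N_0)\le1/12$. Outside this event, the observed data are independent of $b$. The $z$-coordinate of any estimator therefore satisfies
$$\mathbb P(b\hat z<0)\le\tfrac12+\tfrac1{12}.$$
For large $k$, we also have $\mathbb P(\|\theta\|\notin[2,4])\le1/12$. So there is a fixed pair $(\theta,b)$ with $2\le\|\theta\|\le4$ for which $\mathbb P(b\hat z\ge0)\ge1/3$. By Lemma D.5, $\|\nabla F(\hat w)\|>\epsilon_0$ on this event.

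*Rescaling.* Replace $f_m(w;\cdot)$ by $\alpha\beta f_m(w/\beta;\cdot)$, where now $\alpha=2\epsilon/\epsilon_0$ and $\beta=\alpha L_0/L$. The smoothness constant becomes $L$, and the gradient threshold becomes $2\epsilon$. The noise bound and the initial gap become
$$\alpha\sigma_0\le C\epsilon\kappa\Lambda,\qquad\alpha^2L_0\Delta_0/L\le C\epsilon^2\kappa^2\Lambda^2/L.$$
These are at most $\sigma$ and $\Delta$ if $\kappa^2=c_3\rho/\Lambda^2$ for a small universal $c_3$.

The construction uses $k+2p+2\le C_1k\log k$ coordinates, for a universal $C_1\ge1$. Take $k=\lfloor d/(C_1\log d)\rfloor$, and let the losses ignore the remaining coordinates. With suitable constants, the hypothesis $C\log^2d\le\rho\le cd/\log d$ forces $k$ to be large and implies (5). Finally,
$$\frac{\tau N_0}{24}\ge\frac{c\,\tau\rho\sqrt k}{\Lambda^2}\ge\frac{c\,\tau\rho\sqrt d}{\log^{5/2}d}.\qquad∎$$

## Appendix E Limitations

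**Optimality:** We determine the exponents of $d$ and $\tau$, but not that of $\epsilon$. For fixed $L,\Delta,\sigma$, in the range of Theorem 4.9, the two-client sample complexity lies between $\tilde\Omega(\tau\sqrt d/\epsilon^2)$ and $\tilde O(\tau\sqrt d/\epsilon^4)$. The lower bound extends to every even $M$ by duplicating the two clients. We do not show that the factor $\chi/M$ is optimal when $\chi\ll M$.

**Scope:** The hard losses are worst-case constructions with large constants, and particular model families may be easier. The lower bound applies to Local SGD and its momentum variant, but we prove no upper bounds for them. Algorithm 1 requires upper bounds on $\tau$ and $\sigma$.
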